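# TOPOLOGY TIMES PRECISION: ARCHITECTURAL COST WHEN EVERY NEURON IS NOISY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A chain of $\log_2K$ folds creates $K$ decision boundaries. When noise enters only after the final score, the costs of boundaries and of reliability add. We show that they multiply when every neuron is noisy. Our networks have exact weighted sums, arbitrary real weights and skip connections, bounded average power, and independent unimodal noise of level $\sigma$ on each neuron's output.

Fix the noise level and an activation such as ReLU, sigmoid, or GELU. Then $N$ neurons resolve $K$ boundaries at width $\delta$, spaced at least $\sqrt\delta$ apart, only if $\log K=O(N/\log(1/\delta)+\log^2(2N))$. For the dyadic target at risk $r\le1/8$, with saturating ReLU neurons and uniform noise $\sigma\le1/16$, the minimum size is $\Theta(\log K\cdot\log(K/r)/\log(1/\sigma))$. This holds for large $K$ when $1/\sigma$ and $\log(1/r)$ are at most $\exp((\log K)^{1/3})$. Protecting a real-valued network from noise can therefore square its size.

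For Gaussian noise at any fixed signal-to-noise ratio and activations with $P$ affine pieces, we find the leading constant: the minimum size is $(1+o(1))\log_PK\cdot(\frac12\log K+\log\frac1r)/C$, where $C$ is the Shannon capacity of one neuron. Here $r\to0$ and $\log\log(K/r)\ll\log P\ll\log K$.

## 1 INTRODUCTION

Composition makes decision structure cheap. Each fold of the input doubles the number of label regions, so $K$ boundaries need only $\log_2K$ folds (Montúfar et al., 2014; Telgarsky, 2016). Anonymous (2027) asks what it costs to make these boundaries reliable. For scalar modules of gain at most two, priced $a$ for a fold and $b\le a$ for an amplifier, the answer at risk $r<1/8$ is

$$a\log_2K+b\lceil\log_2(1/(2r))\rceil. \tag{1}$$

In that model the modules are exact and only the final threshold is noisy. As the same paper observes, the second term stops growing once unrestricted gain is allowed. We ask for the cost when gain and wiring are unrestricted but *no neuron is exact*. This is von Neumann's (1956) problem of building reliable machines from unreliable parts, posed for real inputs.

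Our central claim is that precision must then be bought separately for every fold. An error of size $1/K$ in the first fold moves the final boundaries by the width of a label region. That fold needs about $\log K$ accurate digits, whereas one noisy neuron supplies a bounded number. Later neurons can measure and cancel the noise of earlier ones, so about $\log K$ neurons produce one accurate fold, and about $\log^2K$ produce the classifier. The main work is to prove that no architecture can share this effort among the folds.

**Contributions.** We bound the product of log boundary count and log precision for power-limited noisy networks, with no restriction on weights, depth, or fan-in (Section 2). For small bounded noise, a simulation theorem matches the bound on dyadic targets. For Gaussian noise and spline activations with a suitably growing number of pieces, we determine the leading constant (Section 3). The method also gives the order of the cost of approximating $\|x\|^2$ in moderate dimension (Section 4).

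Boolean circuits of $s$ gates can be protected with $O(s\log s)$ noisy gates (Pippenger, 1985). Our results exhibit ReLU networks of $s$ neurons that need $\Theta(s^2)$ noisy ones. Feedback cancellation is classical (Schalkwijk and Kailath, 1966). To our knowledge, the lower bounds and the resulting cost laws are new.

## 2 NOISY NEURONS, BOUNDARIES, AND PRECISION

Logarithms are natural unless a base is shown. A network with input $x\in[0,1]^d$ and $N\ge1$ neurons computes

$$h_j=\varphi_j(z_j)+Z_j,\qquad j=1,\dots,N, \tag{2}$$

where $z_j$ is any affine function of $(x,h_1,\dots,h_{j-1})$. All later neurons read the same noisy value $h_j$. The *state* is $v=(x,h)$. The *score* $f$ is any affine function of the state, and the predicted label is $+1$ if $f>0$ and $-1$ otherwise.

**Admissible activations.** A single periodic neuron creates any number of boundaries, so some restriction is necessary. Call $\varphi:\mathbb R\to\mathbb R$ *$p$-tame* if there is a nonempty set $\Sigma$ of at most $p$ reals such that

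$$|\varphi(z')-\varphi(z)|\le p\,(1+|\varphi(z)|)\,\frac{|z'-z|}{\operatorname{dist}(z,\Sigma)}\quad\text{whenever } z\notin\Sigma,\ |z'-z|\le\tfrac12\operatorname{dist}(z,\Sigma). \tag{3}$$

A function with $P$ affine pieces is $2P$-tame, whatever its slopes and jumps: put in $\Sigma$ its breakpoints and the zeros of its nonconstant affine formulas. Sigmoid, tanh, softplus, SiLU, and GELU are $O(1)$-tame with $\Sigma=\{0\}$.

**Noise and power.** For $0<\sigma<1$, a *$(p,\sigma)$-network* satisfies three conditions.

1. Every activation is $p$-tame. Different neurons may use different activations.
2. The $Z_j$ are independent of each other and of the input. Each has $\mathbb EZ_j^2\le1$ and a unimodal density $g_j\le1/(2\sigma)$.
3. For every input, $\sum_j\mathbb Eh_j^2\le N$.

Uniform noise on $[-\sigma,\sigma]$ and Gaussian noise of variance $\sigma^2$ both qualify. The power condition fixes the units. Without it, one could scale the signals until the noise is negligible. Throughout, put

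$$A=100\,p\,(N+d)/\sigma,\qquad\Lambda=\log A.$$

**Sharp boundaries compete for neurons.** The following result applies to irregular targets and assumes nothing about the labels away from the selected boundaries.

**Theorem 1 (Topology-precision obstruction).** *Let $d=1$ and $0<\delta<1/4$. Let $t_1,\dots,t_K\in[\delta,1-\delta]$ be pairwise at least $\sqrt\delta$ apart, and suppose the target takes opposite constant labels on $(t_k-\delta,t_k)$ and $(t_k,t_k+\delta)$ for each $k$. If a $(p,\sigma)$-network has error probability at most $0.4$ on an input drawn uniformly from these intervals, then*

$$\log K\le c\left(\frac{N\log(2p)\log(2/\sigma)}{\log(1/\delta)}+\Lambda^2\right), \tag{4}$$

*where $c$ is an absolute constant.*

The proof describes a typical state by listing thin slabs that contain it. Each slab lies around a hyperplane on which some preactivation meets its set $\Sigma$, or on which the score vanishes. For fixed $p$ and $\sigma$, noise prevents the state from lying in more than about $N/L$ successive slabs of relative thickness $e^{-L}$. When the list is complete, the state can be shifted within the slabs without changing the decision. A sharp boundary allows only tiny shifts, so its list must identify it. Hence $K$ is at most roughly the number of lists. Counting lists directly loses a factor $\log N$, which we remove by choosing the slabs at random in rounds.

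**Noise differs from rounding.** Counting the bits carried by each neuron cannot give Eq. (4). With exact one-bit outputs, $n+1$ threshold neurons extract $n+1$ binary digits of the input and so create $2^n$ perfectly sharp boundaries.

## 3 ARCHITECTURAL COST UNDER INTERNAL NOISE

Let $\Delta(t)=1-|1-2t|$ and $K=2^n$. The *dyadic target* is $\operatorname{sign}(\Delta^{\circ n}-1/2)$, with boundaries $(2j+1)/(2K)$ for $0\le j<K$. *Risk* is the error probability over uniform input and noise. A *saturating ReLU neuron* has activation $\operatorname{clip}(z,-1/2,1/2)$. With uniform noise $\sigma\le1/16$, any network of these neurons is a $(6,\sigma)$-network.

**From an exact network to a noisy one.** Consider a noiseless ReLU network, possibly with skip connections, rescaled so that its activations lie in $[0,1]$ on the input cube. Its *path gain* $G$ is the sum, over directed paths from a neuron to the output, of the product of the absolute weights.

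**Theorem 2 (Reliable simulation).** *Let $F$ be computed by a noiseless ReLU network with $s$ neurons and path gain $G$. For $0<\varepsilon<G$ and $0<\sigma\le1/16$, some network of*

$$5s\left\lceil\frac{\log(G/\varepsilon)}{\log(1/(14\sigma))}\right\rceil$$

*saturating ReLU neurons satisfies $|f-F(x)|\le\varepsilon$ for every input and all noise values $|Z_j|\le\sigma$.*

Thus the logarithm of the gain multiplies the size. The next result shows that this factor is necessary in the worst case.

**Theorem 3 (Multiplicative cost of dyadic classification).** *There are absolute constants $c,K_0>0$ with the following property. Let $K=2^n\ge K_0$ and $0<r\le1/8$, and suppose $p$, $1/\sigma$, and $\log(1/r)$ are at most $\exp((\log K)^{1/3})$. Every $(p,\sigma)$-network with risk at most $r$ on the dyadic target has*

$$N\ge c\,\frac{\log K\cdot\log(K/r)}{\log(2p)\log(2/\sigma)}.$$

*In the same range, for saturating ReLU neurons and uniform noise $\sigma\le1/16$, the minimum size is*

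$$\Theta\!\left(\frac{\log K\cdot\log(K/r)}{\log(1/\sigma)}\right), \tag{5}$$

*with absolute implied constants.*

At fixed risk and noise level, the largest dyadic target that $N$ such neurons can classify has $\exp(\Theta(\sqrt N))$ boundaries. Without noise, $N$ neurons reach $2^N$.

**The leading constant.** For Gaussian noise of variance $\sigma^2$, the power condition leaves signal power $1-\sigma^2$ per neuron. The corresponding Shannon capacity is

$$C=\tfrac12\log\!\left(1+\frac{1-\sigma^2}{\sigma^2}\right)=\log(1/\sigma).$$

**Theorem 4 (Asymptotically exact cost for spline neurons).** *Fix $\sigma\in(0,1)$ and use Gaussian noise of variance $\sigma^2$. Allow every activation with at most $P$ affine pieces, jumps included, subject to the power condition. Let $N^*(K,r,P)$ be the minimum size achieving risk at most $r$ on the dyadic target. If $K=2^n\to\infty$, $r\to0$, $\log\log(K/r)=o(\log P)$, and $\log P=o(\log K)$, then*

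$$N^*(K,r,P)=(1+o(1))\,\frac{\log K}{\log P}\cdot\frac{\frac12\log K+\log(1/r)}{C}. \tag{6}$$

The optimal network removes about $\log_PK$ digits of the input. The digit at position $i$, counted from the least significant end, needs precision about $r/P^i$, and precision is acquired at rate $C$ per neuron. Summing over positions gives Eq. (6). In contrast with Eq. (1), the prices are determined by the noise and the activation.

## 4 SMOOTH TARGETS IN HIGHER DIMENSION

Noiseless ReLU networks approximate a square to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ neurons (Yarotsky, 2017). Many approximation theorems for deep networks rest on this fact. Under internal noise the logarithm is squared, and the cost is paid in every coordinate.

**Theorem 5 (Cost of curvature).** *There are absolute constants $c,Q_0>0$ with the following property. Suppose $F(x+u)+F(x-u)-2F(x)\ge\kappa\|u\|^2$ whenever $x\pm u\in[0,1]^d$. Let $Q=\kappa/\varepsilon\ge Q_0$, and suppose $p$, $d$, and $1/\sigma$ are at most $\exp((\log Q)^{1/3})$. Every $(p,\sigma)$-network with $\mathbb P(|f-F(x)|>\varepsilon)\le1/4$ under uniform input has*

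$$N\ge c\,\frac{d\log^2Q}{\log(2p)\log(2/\sigma)}.$$

*In the same range, for $F(x)=\|x\|^2$ with $\kappa=2$, saturating ReLU neurons, and uniform noise $\sigma\le1/16$, the minimum size is $\Theta(d\log^2(1/\varepsilon)/\log(1/\sigma))$.*

## 5 CONCLUSION

With exact modules, a classifier pays once for its folds and once for its margin. With power-limited noisy neurons, it pays for precision at every fold, and neither large weights nor skip connections remove the product. Composition remains valuable: $K$ regular boundaries cost order $\log^2K$ neurons at fixed risk and small bounded noise.

## REFERENCES

Anonymous. No free topology: Margin, slope, and architectural cost in deep classifiers. Submission to *ICLR*, 2027.

A. Ben-Yishai and O. Shayevitz. Interactive schemes for the AWGN channel with noisy feedback. *IEEE Trans. Inf. Theory*, 2017.

I. Daubechies, R. DeVore, C. S. Güntürk, and V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Trans. Inf. Theory*, 2006.

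I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Math. Doklady*, 1967.

W. Evans and L. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory*, 1999.

A. Fatollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. *NeurIPS*, 2022.

P. Gács and A. Gál. Lower bounds for the complexity of reliable Boolean circuits with noisy gates. *IEEE Trans. Inf. Theory*, 1994.

D. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. *SODA*, 1993.

G. Kosmella, R. Stabile, and J. Sanders. Noise-resilient designs for optical neural networks. arXiv:2308.06182, 2023.

W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 1998.

G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

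N. Pippenger. On networks of noisy gates. *FOCS*, 1985.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*, 1966.

M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390, 2026.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark, and I. L. Chuang. Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887, 2022.

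## GUIDE TO THE APPENDIX

| Section | Contents |
|---|---|
| A | Lower-bound method and proof of Theorem 1 |
| B | Proofs of Theorems 2–4 |
| C | Proof of Theorem 5 |
| D–E | Prior work and limitations |

## A PROOFS FOR BOUNDARIES AND PRECISION

Fix a $(p,\sigma)$-network and an input density $\nu$. Write $Z_j(v)=h_j-\varphi_j(z_j(v))$. The state has density

$$\mu(v)=\nu(x)\prod_{j=1}^Ng_j(Z_j(v)).$$

We use the same symbol for a density and its measure.

The *test forms* are the nonconstant affine functions among $f$ and the $z_j-t$, $t\in\Sigma_j$. They are grouped into $m=N+1$ *units*, one for each neuron and one for the score. A unit has at most $p$ forms, and there are at most $A/100$ forms in all. Note that $A\ge200$.

Let $\mathbb B=[0,1]^d\times\{\|h\|\le A/4\}$. Let $\Omega$ consist of the $v\in\mathbb B$ with $\|Z(v)\|\le A/4$ at which no test form vanishes. Markov's inequality gives $\mu(\Omega^c)\le32N/A^2\le1/A$.

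### A.1 Safe shifts

Call $\xi\in\mathbb R^{d+N}$ *safe at $v$* if

$$\|\xi\|\le A^{-3},\qquad|\nabla\ell\cdot\xi|\le A^{-3}|\ell(v)|\quad\text{for every test form }\ell. \tag{7}$$

Safe vectors form a symmetric convex set, and at $v\in\Omega$ they preserve the predicted label. On $\Omega$ we have $|\varphi_j(z_j)|\le A/2$, so Eq. (3) gives

$$|Z_j(v+\xi)-Z_j(v)|\le A^{-3}\big(1+p(1+A/2)\big)\le\frac{\sigma}{NA}. \tag{8}$$

This estimate uses only $\|\xi\|\le A^{-3}$ and the inequalities for the forms of neuron $j$.

Let $V_\rho$ be the set of $v\in\Omega$ having a safe vector whose input part $\xi_x$ has norm at least $3\rho$.

**Lemma 1 (Transport).** *There are a set $V\subseteq V_\rho$ with $\mu(V_\rho\setminus V)\le1/A$ and a measurable choice of safe vectors $\xi(v)$, $v\in V$, with $\|\xi_x(v)\|=\rho$, such that for either sign and every measurable $E$,*

$$\mu\{v\in V:\ v\pm\xi(v)\in E,\ \nu(x\pm\xi_x(v))\ge\nu(x)\}\le\mu(E)+1/A.$$

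*When $d=1$ we may take $\xi_x(v)=\rho$.*

*Proof.* For $\theta\in[0,1)$, give $v$ the signature $q(v)=(\lfloor\log|\ell(v)|+\theta\rfloor)_\ell$. A safe shift changes each logarithm by at most $2A^{-3}$. Call $v$ regular if no $\log|\ell(v)|+\theta$ is within $2A^{-3}$ of an integer. By averaging, some $\theta$ makes the irregular states have mass at most $1/A$. Let $V$ be the regular part of $V_\rho$.

For each signature $q$ occurring in $V$, choose a representative $v_q\in V$. Choose $\xi_q$ with input norm $\rho$ such that $3\xi_q$ is safe at $v_q$, with positive input part if $d=1$. If $q(v)=q$, then $|\ell(v)|\ge|\ell(v_q)|/e$ for every form, so $\xi(v):=\xi_q$ is safe at $v$.

By regularity, $\tau(v)=v\pm\xi(v)$ preserves the signature. It is therefore injective on $V$. It is a translation on each of countably many pieces, so it preserves Lebesgue measure.

Put $\underline g_j(z)=\inf_{|t|\le\sigma/(NA)}g_j(z+t)$. Each superlevel set of $g_j$ is an interval, and passing to $\underline g_j$ shortens it by at most $2\sigma/(NA)$. Integrating over levels up to $1/(2\sigma)$ gives $\int\underline g_j\ge1-1/(NA)$. Thus $\underline\mu=\nu\prod_j\underline g_j(Z_j)\le\mu$ has mass at least $1-1/A$.

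On the set $U$ in the statement, Eq. (8) gives $\mu(\tau v)\ge\underline\mu(v)$. Hence $\mu(E)\ge\mu(\tau U)\ge\underline\mu(U)\ge\mu(U)-1/A$. □

**Lemma 2 (Sharp boundaries exclude safe shifts).** *Let $d=1$. Let $\nu$ be uniform on disjoint intervals $(t_k-\delta,t_k+\delta)$ whose halves carry opposite constant labels. If the error probability is $\eta$, then $\mu(V_\delta)\le2\eta+3/A$.*

*Proof.* Apply Lemma 1 with $\rho=\delta$. Adding $\xi(v)$ sends a correctly classified state over a left half to a misclassified state over a right half. Subtracting it does the reverse. The correctly classified states in $V$ therefore have mass at most $\eta+2/A$. The other states in $V_\delta$ have mass at most $\eta+1/A$. □

### A.2 Pins

For a matrix $M\succeq I$, write $\|\xi\|_M^2=\xi^\top M\xi$ and $|\ell|_M^2=\nabla\ell^\top M^{-1}\nabla\ell$. For $T\ge0$, a form is *$(M,T)$-close at $v$* if

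$$|\ell(v)|\le e^{-T}|\ell|_M.$$

A unit is close if one of its forms is. To *pin $\ell$ at level $T$* is to record the slab defined by this inequality and to replace $M$ by $M+aa^\top$, where $a=e^T\nabla\ell/|\ell|_M$. The slab has the form $|a\cdot v-\text{const}|\le1$, and the determinant is multiplied by $1+e^{2T}$.

**Lemma 3 (Geometry of pins).** *Suppose $k$ successive pins at levels $T_1,\dots,T_k$ lead from $M$ to $M'$, and let $S$ be the intersection of their slabs.*

*(i) If $0<\lambda\le1$ and $\xi\sim\mathcal N(0,\lambda^2M^{-1})$, then $\mathbb P(y+\xi\in S)\le\prod_i(2e^{-T_i}/\lambda)$ for every $y$.*

*(ii) Suppose $M=I$, $k\le A^2/8$, $v\in S\cap\Omega$, $v\notin V_\rho$, and no form is $(M',T)$-close at $v$. Then the input of every point of $S\cap\mathbb B$ lies within distance $3\rho e^TA^4$ of the input of $v$.*

*Proof.* (i) Let $U$ have the vectors $a$ as columns, and put $\Gamma=U^\top M^{-1}U$. The event implies $\|U^\top\xi-w\|^2\le k$ for a fixed $w$. Its probability is at most

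$$e^{k/2}\,\mathbb Ee^{-\|U^\top\xi-w\|^2/2}\le e^{k/2}\det(I+\lambda^2\Gamma)^{-1/2}\le(2/\lambda)^k\det(I+\Gamma)^{-1/2}.$$

Finally, $\det(I+\Gamma)=\det M'/\det M=\prod_i(1+e^{2T_i})$.

(ii) For $v'\in S\cap\mathbb B$ we have $\|v'-v\|_{M'}^2\le d+A^2/4+4k\le A^2$. Thus $\xi=e^{-T}A^{-4}(v'-v)$ satisfies $\|\xi\|\le\|\xi\|_{M'}\le e^{-T}A^{-3}$. Since no form is close, Cauchy–Schwarz shows that $\xi$ is safe at $v$. Its input part must have norm below $3\rho$. □

### A.3 Few close units cannot create much precision

The next lemma charges further pins only to the units that are already close.

**Lemma 4 (Local precision budget).** *Suppose $\nu\le e^D$. Fix $M\succeq I$, numbers $T,L',s\ge0$, and $u=me^{-s}$. Let $E$ consist of the $v\in\Omega$ with $\|h\|^2\le100N$ at which at most $u$ units are $(M,T)$-close. Let $S$ be the intersection of the slabs of $k$ successive pins at level $T+L'$, starting from $M$. Then*

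$$\mu(E\cap S)\le\exp\!\Big(D+4+u\big(\log(1/\sigma)+2s+103\big)-k(L'-5\Lambda)\Big).$$

*Proof.* Put $\theta=e^{-s}$ and $\bar g_j(z)=\sup_{|t|\le\sigma/N}g_j(z+t)$. The superlevel-set argument of Lemma 1 gives $\int\bar g_j\le1+1/N$. Define

$$\mu^*(v)=\mathbf 1\{x\in[-1/d,1+1/d]^d\}\prod_{j=1}^N\left(\bar g_j(Z_j(v))+\frac{\theta}{\pi(1+h_j^2)}\right).$$

Integrating $h_N,\dots,h_1,x$ in that order bounds its mass by $e^2(1+1/N+\theta)^N\le e^{3+u}$.

Let $v\in E$ and $\|\xi\|_M\le e^{-T}A^{-3}$. We compare the factors of $\mu(v)$ and $\mu^*(v+\xi)$. If neuron $j$ is not close, its forms satisfy Eq. (7), so Eq. (8) gives $g_j(Z_j(v))\le\bar g_j(Z_j(v+\xi))$. If it is close, the ratio of the factors is at most

$$\frac{\pi(1+(|h_j|+1)^2)}{2\sigma\theta}\le\frac{5(1+h_j^2)}{\sigma\theta}\le\frac{5}{\sigma\theta^2}\,e^{\theta h_j^2}.$$

At most $u$ neurons are close, and $\theta\|h\|^2\le100u$. Therefore

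$$\mu(v)\le e^{D'}\mu^*(v+\xi),\qquad D'=D+u\big(\log(1/\sigma)+2s+102\big).$$

Now draw $\xi\sim\mathcal N(0,\lambda^2M^{-1})$ with $\lambda=e^{-T}A^{-4}$. The required bound on $\|\xi\|_M$ holds with probability at least $1-(N+d)/A^2\ge1/2$. Integrating over $E\cap S$ and applying Lemma 3(i),

$$\mu(E\cap S)\le2e^{D'}\!\int\mu^*(y)\,\mathbb P(y-\xi\in S)\,dy\le2e^{D'+3+u}\,(2A^4e^{-L'})^k.$$

The claim follows from $2\le e$ and $2\le A$. □

### A.4 Most states admit a safe shift

**Proposition 1 (Localization bound).** *There is an absolute constant $c_0$ with the following property. Suppose $L\ge c_0\Lambda^2$ and $\nu\le e^{8L}$, and put*

$$H=c_0\left(\Lambda^2+\frac{N\log(2p)\log(2/\sigma)}{L}\right).$$

*If every ball of radius $3\rho e^{2L}$ has $\nu$-mass at most $e^{-H}/100$, then $\mu(V_\rho)\ge0.95$.*

*Proof.* **Parameters.** Let $R$ be the least positive integer with $2^R\ge\log m$. Then $2^R\le2\Lambda$ and $R\le\Lambda$. Put $u_0=m$ and $T_0=0$. For $1\le i\le R$, put

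$$u_i=me^{-2^i},\qquad L_i=2^{-i}L,\qquad T_i=T_{i-1}+L_i,\qquad w_i=2^i+\log p,$$

$$B_i=u_{i-1}\big(\log(1/\sigma)+2^i+103\big),\qquad k_i=\left\lceil\frac{2(H+8L+B_i+2\Lambda)}{L_i}\right\rceil.$$

Since $u_i$ decays doubly exponentially, $\sum_i4^{i+1}B_i\le c_1N\log(2/\sigma)$ for an absolute $c_1$. Take $c_0=\max(440,2c_1)$. Then $T_R<L$ and $L_i\ge10\Lambda$.

We have $k_i\le1+2^{i+1}(H/L+9+B_i/L)$ and $\sum_i2^{i+1}\le8\Lambda$. Also $w_i\le3\Lambda$ and $w_i\le2^{i+1}\log(2p)$. Using the last bound on the $B_i$ terms and the previous one on the others gives

$$R+\sum_iw_ik_i\le220\Lambda^2+\frac{24\Lambda^2H}{L}+\frac{c_1N\log(2p)\log(2/\sigma)}{L}\le H. \tag{9}$$

Since $H\le L+N$, the same estimates give $\sum_ik_i\le81\Lambda+2N\le A^2/8$.

**The random pinning process.** Draw $v\sim\mu$ and start with $M=I$. In round $i=1,\dots,R$, repeat the following while at least $u_i$ units are $(M,T_i)$-close at $v$: choose one of them uniformly and pin its first close form at level $T_i$. Abort the whole process as soon as round $i$ has made $k_i$ pins.

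The *history* $\omega$ lists the forms pinned in each round. It determines every matrix and the intersection $S_\omega$ of the slabs. Given $v$, a history with $n_i$ pins in round $i$ has probability at most $w(\omega)=\prod_iu_i^{-n_i}$, and it can occur only if $v\in S_\omega$. There are at most $pm$ forms and $pm/u_i=e^{w_i}$, so Eq. (9) yields

$$\sum_\omega w(\omega)\le\prod_{i=1}^R\sum_{n=0}^{k_i}e^{w_in}\le e^H.$$

Consequently, for any sets $E_\omega$ indexed by histories,

$$\mathbb P(v\in E_\omega\text{ for the realized history }\omega)\le e^H\max_\omega\mu(E_\omega\cap S_\omega). \tag{10}$$

**Aborting is unlikely.** The event that $v\notin\Omega$ or $\|h\|^2>100N$ has probability at most $0.015$. Outside this event, consider a history that aborts in round $i$, and let $M$ be its matrix at the start of that round. At most $u_{i-1}$ units are $(M,T_{i-1})$-close at $v$. Lemma 4 bounds the mass of such states in $S_\omega$ by

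$$\exp(8L+4+B_i-k_iL_i/2)\le e^{4-H-2\Lambda}.$$

By Eq. (10), these histories contribute at most $e^4/A^2<0.01$.

**Completed histories.** Since $u_R\le1$, a completed history ends with no $(M,T_R)$-close form. Suppose it can arise from some $v\in\Omega\setminus V_\rho$. By Lemma 3(ii) and $A^4\le e^L$, the inputs of $S_\omega\cap\mathbb B$ lie in a ball of radius $3\rho e^{2L}$. Hence $\mu(S_\omega\cap\mathbb B)\le e^{-H}/100$. By Eq. (10), completion with $v\in\Omega\setminus V_\rho$ has probability at most $0.01$.

The three exceptional probabilities sum to less than $0.05$. □

### A.5 The obstruction

*Proof of Theorem 1.* Let $\nu$ be uniform on the $K$ disjoint intervals, and put $L=\frac18\log(1/\delta)$. Then $\nu\le e^{8L}$ and $\log K\le8L$. If $L<c_0\Lambda^2$, Eq. (4) follows at once.

Otherwise $\delta$ is so small that $6\delta^{3/4}<\sqrt\delta-2\delta$. A ball of radius $3\delta e^{2L}=3\delta^{3/4}$ then meets at most one interval and has mass at most $1/K$. Lemma 2 gives $\mu(V_\delta)\le0.8+3/A<0.95$. Proposition 1 therefore forces $1/K>e^{-H}/100$, which implies Eq. (4). □

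## B PROOFS FOR ARCHITECTURAL COST

A *register* is an affine function of the input and of the neurons built so far. Reading or updating a register costs no neuron.

### B.1 Reliable simulation

*Proof of Theorem 2.* Write $[z]=\operatorname{clip}(z,0,1)$. One saturating neuron computes this function up to a constant offset and its noise.

Let $\zeta$ and $y$ be registers whose error $e=[\zeta]-y$ satisfies $|e|\le\eta$. Put $\pi(t)=[1/2+t/(2\eta)]$ and

$$a=\pi(-y),\qquad b=\pi(\zeta-y),\qquad c=\pi(1-y).$$

The error $e$ is the median of the three arguments, and $\pi$ is nondecreasing. Since $a\le c$,

$$\tfrac12+\frac{e}{2\eta}=\pi(e)=a+[b-a]-[b-c].$$

Use three neurons for $a,b,c$ and two more for the brackets. They give a register $q$ within $\sigma+3\sigma+3\sigma$ of $\pi(e)$. The updated register $y+2\eta(q-1/2)$ has error at most $14\sigma\eta$. Starting from $y=\eta=1/2$, the number of repetitions in the theorem reduces the error to at most $\varepsilon/G$.

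Apply this construction to the original neurons $y_j$ in order. In each preactivation, replace the earlier $y_i$ by their registers $\hat y_i$. On the exact trajectory, ReLU and $[\cdot]$ agree. If $w_{ji}$ are the original weights, then

$$|\hat y_j-y_j|\le\varepsilon/G+\sum_{i<j}|w_{ji}|\,|\hat y_i-y_i|.$$

Expanding this recursion along paths bounds the output error by $\varepsilon$. □

### B.2 Multiplicative cost

*Proof of Theorem 3.* Put $\delta=2r/K$. The radius-$\delta$ intervals around the boundaries are disjoint and have total mass $4r$. The average error on them is at most $1/4$.

Split the boundaries by index modulo $2^{\lceil n/2\rceil}$. Each class has $2^{\lfloor n/2\rfloor}$ points, spaced at least $K^{-1/2}\ge\sqrt\delta$ apart, and some class has average error at most $1/4$. Theorem 1 gives

$$\lfloor n/2\rfloor\log2\le c\left(\frac{N\log(2p)\log(2/\sigma)}{\log(K/(2r))}+\Lambda^2\right).$$

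If $N>\log^2(K/r)$, the lower bound is immediate. Otherwise the hypotheses give $\Lambda^2=O((\log K)^{2/3})$, and rearranging proves it for $K\ge K_0$.

For the upper bound, set

$$t_0=x,\qquad y_j=\operatorname{ReLU}(t_{j-1}-1/2),\qquad t_j=2t_{j-1}-4y_j=\Delta^{\circ j}(x). \tag{11}$$

This uses $n$ neurons. The path gain $G_j$ of $t_j$ satisfies $G_0=0$ and $G_j\le6G_{j-1}+4$, so $G_n\le6^n\le K^3$.

Simulate $t_n-1/2$ within $r/2$ by Theorem 2. An error requires $|t_n-1/2|\le r/2$. This has probability $r$ because $t_n$ is uniform. Finally, $\log(1/(14\sigma))\ge\log(1/\sigma)/21$ for $\sigma\le1/16$, and rounding up costs at most a constant factor in the stated range. This gives Eq. (5). □

### B.3 Exact cost: lower bound

Write $\mathcal L=\log(K/r)$, and let $N_0$ be the expression in Eq. (6) without the factor $1+o(1)$. Then $N_0\to\infty$ and $N_0=o(\mathcal L^2)$.

Take a feasible network with $N\le N_0$. By adding idle neurons with $\varphi=0$, we may assume $N\ge N_0/2$. It is a $(2P,\sigma)$-network, and $\Lambda=(1+o(1))\log P$.

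Fix $\gamma\in(0,1)$. Put $\eta=\gamma/20$ and $\delta=r/(2K\eta)$, which is eventually at most $1/(2K)$. Let $\nu$ be uniform on the radius-$\delta$ intervals around all $K$ boundaries. Then $\nu\le e^{\mathcal L}$, the error under $\nu$ is at most $\eta$, and every interval $I$ has $\nu(I)\le|I|+2/K$. Define

$$J=\lfloor\log K/\Lambda\rfloor-8,\qquad T_k=\log(1/\delta)-(k+8)\Lambda\ge0\quad(0\le k<J).$$

We have $J\sim\log K/\log P\to\infty$, and eventually $J\le A$.

**A reliable network forces $J$ pins.** Draw $v\sim\mu$ and start with $M=I$. At step $k=0,\dots,J-1$, pin the first $(M,T_k)$-close form at level $T_k$. Stop if there is none. There are at most $A^k$ histories with $k$ pins.

Suppose a history can stop at step $k$ from some $v\in\Omega\setminus V_\delta$. By Lemma 3(ii), the inputs of $S_\omega\cap\mathbb B$ lie in an interval of length $6\delta e^{T_k}A^4=6A^{-k-4}$. Its $\nu$-mass is at most $6A^{-k-4}+2/K\le A^{-k-3}$. Summing over these histories gives at most $JA^{-3}\le1/A$. By Lemma 2 and $\mu(\Omega^c)\le1/A$, the process makes all $J$ pins with probability at least $1-2\eta-5/A$.

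**Capacity limits their total level.** Consider the event

$$\|h\|^2\le(1+\gamma)N,\qquad\|Z\|^2\ge(1-\gamma)\sigma^2N.$$

Markov's inequality and the law of large numbers give it probability at least $\gamma/2-o(1)$. So it eventually occurs together with $J$ pins with probability at least $\gamma/4$.

On this event, $\mu(v)\le e^{\mathcal L}(2\pi\sigma^2)^{-N/2}e^{-(1-\gamma)N/2}$. The standard Gaussian density on $\mathbb R^{N+1}$ is at least $(2\pi)^{-(N+1)/2}e^{-1/2-(1+\gamma)N/2}$ there. Their ratio is at most $5e^{\mathcal L+N(C+\gamma)}$. Apply Lemma 3(i) with $M=I$, $\lambda=1$, and $y=0$ to each history:

$$\gamma/4\le A^J\cdot5e^{\mathcal L+N(C+\gamma)}\prod_{k<J}2e^{-T_k}.$$

Now $\sum_kT_k=J(\mathcal L-\frac12\log K-O(\Lambda))$, whereas $\mathcal L+J\log(2A)=O(\mathcal L)=o(J\mathcal L)$. Therefore

$$N(C+\gamma)\ge(1-o(1))\,J\,(\mathcal L-\tfrac12\log K).$$

Letting $\gamma\downarrow0$ proves $N^*\ge(1-o(1))N_0$. □

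### B.4 Exact cost: construction

We first allow periodic activations and then truncate them. Constants may depend on $\sigma$. Here $\|\cdot\|_2$ denotes the $L^2$ norm over the noise at a fixed input. Put

$$\alpha=\sqrt{1-\sigma^2},\qquad b=\lfloor P/\mathcal L^2\rfloor,\qquad J=\lceil\log K/\log b\rceil,\qquad\beta=1+\frac1{1-\sigma}.$$

Then $\log b\sim\log P$ and $b/\mathcal L\to\infty$.

**Feedback steps.** A step at scale $\eta$ adds the neuron $h=\alpha e/\eta+Z$ and updates a register by $y\leftarrow y+\alpha\eta h$. In a *copy step*, $e=u-y$ for another register $u$. In a *rounding step*, $e=\operatorname{round}(y)-y$. In both cases $e$ is a function of one affine form, and the new error satisfies

$$|e'|\le|\sigma^2e-\alpha\eta Z|. \tag{12}$$

For a rounding step, this holds because the new nearest integer is at least as close as the old one. If $\|e\|_2\le\eta$, independence gives $\mathbb Eh^2\le1$ and $\|e'\|_2\le\sigma\eta$, and the step moves $y$ by at most $\eta$ in $L^2$. Consecutive steps use scales $\eta,\sigma\eta,\sigma^2\eta,\dots$.

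**Removing digits.** Let $u=(Kx+1/2)/2$. The target label is negative exactly when $\lfloor2u\rfloor$ is even, so it depends only on $u$ modulo one. Put $u_J=u/b^{J-1}\in[0,b]$. For $i=J,\dots,1$:

1. Starting from $y=0$ at scale $\beta b$, make $\lceil\log(\beta b)/C\rceil$ copy steps toward $u_i$.
2. Starting at scale $1$, make $\lceil\log(24Jb^{i-1}/r)/C\rceil$ rounding steps. Call the result $y_i$.
3. Set $u_{i-1}=b(u_i-y_i)$.

Inductively, $\|u_i\|_2\le\beta b$. Indeed, the copy steps leave error at most $1$, and the rounding steps move $y$ by at most $1/(1-\sigma)$. Thus every step has $\|e\|_2\le\eta$.

Telescoping gives $u_0/b=u-\sum_ib^{i-1}y_i$. Modulo one, this differs from $u$ by $\sum_ib^{i-1}(\operatorname{round}(y_i)-y_i)$, whose $L^2$ norm is at most $r/24$. Under uniform input, $\operatorname{dist}(u,\frac12\mathbb Z)$ is uniform on $[0,1/4]$. By Chebyshev's inequality, $u_0/b$ and $u$ have different labels with probability at most

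$$4\int_0^\infty\min\{1,(r/24)^2/t^2\}\,dt=r/3.$$

Finish with $O(\log(1/r))$ neurons, each computing $\alpha$ times the label of $u_0/b$, and take their sum as the score. Their noise reverses its sign with probability at most $r/3$. The total size is

$$\frac{\frac12J^2\log b+J\log(1/r)}{C}+O\big(J\log(bJ)+\log(1/r)\big)=(1+o(1))N_0.$$

**Truncation.** The event $\mathcal G=\{\max_j|Z_j|\le\mathcal L\}$ fails with probability at most $2Ne^{-\mathcal L^2/2}$. On $\mathcal G$, Eq. (12) shows that after $t$ steps of either phase,

$$\frac{|e_t|}{\eta_t}\le\sigma^t\frac{|e_0|}{\eta_0}+\frac{\mathcal L}{\sigma(1-\sigma)}.$$

If $|u_i|\le b^2$, the copy phase therefore ends with error $O(\mathcal L)$, and the rounding phase moves $y$ by $O(\mathcal L)$. Hence $|u_{i-1}|=O(\mathcal Lb)\le b^2$, with a constant independent of $i$. By induction there is a constant $c_2$ such that, on $\mathcal G$, all noiseless outputs lie in $[-c_2\mathcal L,c_2\mathcal L]$ and all arguments of periodic activations lie in $[-c_2\mathcal Lb,c_2\mathcal Lb]$.

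Clip every activation to the first interval, and set the periodic ones to zero outside the second. Each now has $O(\mathcal Lb)\le P$ pieces. The run is unchanged on $\mathcal G$, so the risk eventually grows by less than $r/3$.

For every input, the total power grows by at most $Nc_2^2\mathcal L^2\,\mathbb P(\mathcal G^c)=o(1)$. One idle neuron, whose power is $\sigma^2<1$, restores the power condition. This completes the proof of Theorem 4. □

## C PROOFS FOR SMOOTH TARGETS

*Proof of Theorem 5.* Let $\nu$ be uniform, $\rho=\sqrt{5/Q}$, and $E=\{v:|f(v)-F(x)|>\varepsilon\}$. Take $V$ and $\xi$ from Lemma 1.

Suppose $v\in V$ has input at distance at least $\rho$ from the boundary of the cube. Along $\xi(v)$, the second difference of $f$ is zero, while that of $F$ is at least $\kappa\rho^2=5\varepsilon$. So one of $v$ and $v\pm\xi(v)$ lies in $E$. For $Q\ge Q_0$, Lemma 1 gives

$$\mu(V_\rho)\le3\mu(E)+2d\rho+3/A<0.95.$$

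We may assume $N\le d\log^2Q$, so that $\Lambda^2=O((\log Q)^{2/3})$. Then $L=\frac14\log(1/\rho)$ is at least $c_0\Lambda^2$. A ball of radius $3\rho e^{2L}=3\sqrt\rho$ has mass at most $(6\sqrt\rho)^d$. Proposition 1 forces

$$H>d\log\frac1{6\sqrt\rho}-\log100,$$

and rearranging proves the lower bound.

For the upper bound, Yarotsky (2017, proof of Proposition 2) shows that

$$\Big|x^2-x+\sum_{j=1}^n4^{-j}\Delta^{\circ j}(x)\Big|\le4^{-n-1}\qquad(0\le x\le1).$$

Take $n=\lceil\log_4(d/\varepsilon)\rceil$ and use Eq. (11) in each coordinate. The resulting network has $dn$ neurons, error at most $\varepsilon/4$, and path gain at most $3d(3/2)^n$. Simulating it within $\varepsilon/2$ by Theorem 2 gives the stated size. □

## D RELATION TO PRIOR WORK

**Cost of reliable boundaries.** The dyadic task and the question of pricing boundaries against reliability come from Anonymous (2027). Its exact cost concerns scalar chains with capped gain and a noisy readout. The fold chain and the approximation of squares are those of Telgarsky (2016) and Yarotsky (2017).

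**Noisy Boolean circuits.** Logarithmic redundancy is sufficient (von Neumann, 1956; Pippenger, 1985) and sometimes necessary (Gács and Gál, 1994). Evans and Schulman (1999) derive depth and noise limits from information contraction. Zlokapa et al. (2022) simulate Boolean formulas by noisy neurons with polylogarithmic overhead, using periodic activations and discrete logical values. Our larger overhead comes from locating a real input.

**Noisy analog networks.** Maass and Orponen (1998) show that noise restricts recurrent analog systems to regular languages. Fatollah Pour and Ashtiani (2022) use noise between layers to bound covering numbers. Kosmella et al. (2023) approximate a given network by averaging copies, with size polynomial in the inverse accuracy at fixed depth. Their model also perturbs inputs and weighted sums. Daubechies et al. (2006) obtain exponential conversion accuracy with imperfect quantizers and exact analog arithmetic. These results do not give a size lower bound in the model of Eq. (2).

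**Borrowed techniques.** The copy step is the feedback scheme of Schalkwijk and Kailath (1966). Ben-Yishai and Shayevitz (2017) combine that scheme with modular reduction, and Soltanalian (2026) studies error feedback in quantized networks. Our safe set is a polyhedral version of Dikin's (1967) ellipsoid. Conditioning on a few random coordinates is familiar from pinning arguments (Raghavendra and Tan, 2012), and counting objects through a random process that generates them follows Karger (1993).

## E DISCUSSION AND LIMITATIONS

Cost here counts neurons. The constructions use long skip connections, large exact weights, and a noise value shared by all readers of a neuron. Allowing these features strengthens the lower bounds, but the constructions are not hardware designs. Noise on individual connections would need a separate analysis.

The lower bounds cover every tame activation and all the stated noise laws. Matching upper bounds are proved in two settings: saturating ReLU neurons with small bounded noise, and spline neurons with Gaussian noise and a growing number of pieces. We do not determine the leading constant for a fixed activation, or the exact order for ReLU under Gaussian noise. Theorem 1 applies to irregular boundaries, but we do not claim that it is tight for each such target.
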